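# CHUNG'S LIL FOR A ROUGH ERROR DISTRIBUTION IN REGRESSION MODELS: THE THRESHOLD 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu (2007) stated laws of the iterated logarithm for a kernel estimator of a regression error distribution function that is Lipschitz of order $\lambda$. We determine the orders $\lambda$ for which the two lower-limit laws can be attained. We assume that the errors are independent of the design and have a density and four moments, that the design density is bounded away from zero and infinity, and that the regression function has Hölder smoothness $s>1/\lambda$, all with known bounds. If $\lambda\ge1/3$, a residual-based kernel estimator satisfies both laws with the classical constants. If $\lambda<1/3$, no estimated distribution function satisfies either law throughout the model, and the best exponent of the rate is $3\lambda/2$. For least squares residuals from a straight line and errors of exact order $\lambda\in[1/2,1)$, the law in the supremum norm holds with $\log\log\log n$ in place of $\log\log n$.

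*2020 Mathematics Subject Classification.* Primary 62G30; Secondary 60F15, 62G08.

*Key words and phrases.* Chung's law, residuals, unbounded density, lower bound, recurrence.

## 1. Introduction

For a continuous distribution function (d.f.) $G$, write $\|f\|_\infty=\sup|f|$ and $\|f\|_2=(\int f^2dG)^{1/2}$. Mogul'skii [11] (see also [6, Theorem 5.1.7]) proved that the empirical d.f. $T_n$ obeys the following law of the iterated logarithm (LIL) of Chung's type:

$$\liminf_{n\to\infty}(n\log\log n)^{1/2}\|T_n-G\|_p=c_p\quad a.s.,\qquad c_\infty=\frac{\pi}{\sqrt8},\quad c_2=\frac1{\sqrt8}.\tag{1.1}$$

Following the consistency results of Cheng [3], Niu [13] stated (1.1), and the corresponding upper-limit laws, for a kernel estimator built from regression residuals. There $G$ is Lipschitz of order $\lambda$ and the regression estimator has uniform error $O(\beta_n)$. Part (1) of Theorems 3.3 and 3.4 of [13] requires $(n\log\log n)^{1/2}\beta_n^\lambda\to0$, which is faster than the parametric rate. Part (2) requires a Hölder continuous error density. (We do not use that part; its bound for $I_{n2}$ omits a term of order $\beta_n$.)

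The usual expansions of the residual empirical process, due to Akritas and Van Keilegom [1] and Müller, Schick and Wefelmeyer [12], also need a smooth density. Drees, Neumeyer and Selk [7] obtain results in probability for densities that may be unbounded, in models where the edge of the error support locates the regression function. We know of no earlier law of the form (1.1) for mean regression with an unbounded error density under attainable hypotheses.

This paper shows how rough $G$ may be. The upper-limit laws cannot hold throughout the model for any $\lambda<1$, whatever the estimator. The lower-limit laws (1.1) survive down to $\lambda=1/3$ inclusive, and no further.

The reason is as follows. The level of the regression function is estimated with error $S_n/n$, where $S_n$ is a centred random walk, and this can move $G$ by $|S_n/n|^\lambda$. As Chung and Erdős [5] found, $|S_n|$ is infinitely often as small as $n^{-1/2}$. The displacement is then $n^{-3\lambda/2}$, which is at most $n^{-1/2}$ exactly when $\lambda\ge1/3$. We show that these rare times can coincide with small values of the empirical process, that the shape of the regression function can be estimated without spoiling this, and that no estimator has a better exponent. When a slope is fitted by least squares, the walk is planar. Its weak recurrence, familiar from Spitzer [14], produces a third logarithm.

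## 2. Model and estimators

We observe $Y_i=m(X_i)+\epsilon_i$, where the pairs $(X_i,\epsilon_i)$ are i.i.d. and $\epsilon_i$ is independent of $X_i$. Let $G$ be the error d.f., and put
$$Q(u)=\sup_x[G(x+u)-G(x)],\qquad b_n=(n\log\log n)^{-1/2}.$$
Fix $0<\lambda\le1$, $s>1/\lambda$ and $L\ge30$, and set $s_0=\lceil s\rceil-1$. Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy the following conditions.

(C.1) $X$ has a density $q$ on $[0,1]$ with $1/L\le q\le L$.

(C.2) $m,m',\dots,m^{(s_0)}$ are bounded by $L$, and $m^{(s_0)}$ is Lipschitz of order $s-s_0$ with constant $L$.

(C.3) $G$ has a density, $E\epsilon=0$, $E\epsilon^4\le L$, and $Q(u)\le Lu^\lambda$ for all $u>0$.

We first define a pilot estimator of $m$ by a minimum distance rule in the spirit of Yatracos [15]. Let $\chi$ be even and smooth, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Let $\Psi$ be the Schwartz function whose derivative has Fourier transform $\chi(\omega)-\chi(2\omega)$, and put $\delta_j=2^{-j}L$ for $j\ge0$. The finite family $\mathcal T_n$ consists of the functions
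$$\varphi(x,y)=1_I(x)\qquad\text{and}\qquad\varphi(x,y)=1_I(x)\Psi\big((\pi(x)-y)/\delta_j\big),$$
with weights $V(\varphi)=|I|$ and $V(\varphi)=|I|\delta_j^\lambda$, respectively. Here $I\subset[0,1]$ is an interval with endpoints in $n^{-1}\mathbb Z$, $\delta_j\ge n^{-1/\lambda}$, and $\pi(\cdot)$ is a polynomial of degree at most $s_0$ with coefficients in $[-n,n]\cap n^{-1-1/\lambda}\mathbb Z$.

Take a sequence in $\mathcal P$ that is dense with respect to the expectations of these finitely many functions. With $\nu=(\log n)^2/n$, select its first member $P'$ such that
$$\Big|\frac1n\sum_{i\le n}\varphi(X_i,Y_i)-P'\varphi\Big|<(V(\varphi)\nu)^{1/2}+\nu\qquad(\varphi\in\mathcal T_n).\tag{2.1}$$
Let $\mu_n$ be the regression function of $P'$, or $0$ if there is no such member.

For $2^k\le n<2^{k+1}$ and $k\ge2$, put $t_k=\lfloor2^k/k\rfloor$. The residuals $\hat\epsilon_i$, $t_k<i\le n$, are the numbers $Y_i-\mu_{t_k}(X_i)$ minus their average. Our estimator is
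$$\tilde G_n(x)=\frac1{n-t_k}\sum_{t_k<i\le n}K\Big(\frac{x-\hat\epsilon_i}{a_n}\Big),$$
where we assume:

(C.4) $K$ is a d.f. with $\int|y|^\lambda dK(y)<\infty$, and $a_n>0$ satisfies $a_n^\lambda=o(b_n)$.

*Remark 2.1.* The bandwidth condition in (C.4) is that of [13, Theorem 3.3], and is weaker than that of [13, Theorem 3.4]. The unsmoothed residual d.f. is included. The pilot depends on $(\lambda,s,L)$ and is not designed for fast computation. Unlike [13], we assume independence of $X$ and $\epsilon$ and a fourth moment.

The results are stated in Section 3 and proved in Section 4. Throughout, $p\in\{2,\infty\}$. The letters $C$ and $c$ denote positive constants, not always the same, which may depend on the true law.

## 3. Main results

**Theorem 3.1.** *Assume* (C.1)–(C.4), *with $s>1/\lambda$.*

(1) *If $\lambda\ge1/3$, then for $p=2$ and $p=\infty$,*
$$\liminf_{n\to\infty}(n\log\log n)^{1/2}\|\tilde G_n-G\|_p=c_p\quad a.s.$$

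(2) *If $\lambda<1/3$, then $\liminf_n n^{3\lambda/2}\|\tilde G_n-G\|_\infty=0$ a.s.*

**Theorem 3.2.** *Let $\lambda<1$. There are laws $P_\theta\in\mathcal P$, $0\le\theta\le1$, with constant regression functions and error d.f.s $G_\theta$, that have the following property. Let $T_n(x)$ be any estimators, jointly measurable in $x$ and the first $n$ observations, and nondecreasing in $x$. Then for Lebesgue almost every $\theta$, almost surely under $P_\theta$, and for both $p$,*

(1) *$\lim_n n^\rho\|T_n-G_\theta\|_p=\infty$ for every $\rho>3\lambda/2$;*

(2) *$\limsup_n n^\rho\|T_n-G_\theta\|_p=\infty$ for every $\rho>\lambda/2$.*

*For $p=\infty$, monotonicity of $T_n$ is not needed.*

Thus **(1.1) can be attained at every point of $\mathcal P$ if and only if $\lambda\ge1/3$**. Below the threshold, the exponent in Theorem 3.1(2) is optimal. We do not claim that the condition $s>1/\lambda$ is necessary.

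The next result describes the transition for $\tilde G_n$.

**Theorem 3.3.** *Assume* (C.1)–(C.4) *for some $\lambda<1/3$ and $s>1/\lambda$. Suppose that $Q(u)=u^{1/3}(\log(1/u))^{\kappa+o(1)}$ as $u\downarrow0$, where $\kappa>0$. Then almost surely*
$$\liminf_{n\to\infty}(n\log\log n)^{1/2}\|\tilde G_n-G\|_\infty=\begin{cases}\pi/\sqrt{8(1-3\kappa)},&\kappa<1/3,\\ \infty,&\kappa\ge1/3.\end{cases}$$

Finally, least squares cannot replace our regression estimator, even for a straight line.

**Theorem 3.4.** *Let $m$ be affine. Assume* (C.1), (C.3) *and* (C.4) *with $\lambda<1$, and suppose that $Q(u)\ge cu^\lambda$ for $0<u\le1$. Let $G_n^{LS}$ be the kernel estimator based on all $n$ residuals from the least squares line.*

(1) *If $\lambda\ge1/2$, then*
$$\liminf_{n\to\infty}(n\log\log\log n)^{1/2}\|G_n^{LS}-G\|_\infty=\frac{\pi}{\sqrt8}\quad a.s.$$

(2) *If $\lambda<1/2$, then $n^\rho\|G_n^{LS}-G\|_\infty\to\infty$ a.s. for every $\rho>\lambda$.*

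Centred gamma errors of shape $\lambda$ satisfy these assumptions. In particular, part (1) applies to centred $\chi^2_1$ errors.

## 4. Proof of main results

For functions on $(0,1)$, the norm $\|\cdot\|_2$ refers to Lebesgue measure, and we write $\|f\|_{p,A}=\|f1_{(0,1)\setminus A}\|_p$. For i.i.d. uniform variables $U_i$, put $Z_j(y)=\sum_{i\le j}(1\{U_i\le y\}-y)$. Let $B$ denote a Brownian bridge.

We use the following standard facts. The Dvoretzky–Kiefer–Wolfowitz inequality [10] and the Lévy–Ottaviani inequality give
$$P\big(\max_{j\le N}\|Z_j\|_\infty>3x\sqrt N\big)\le6e^{-2x^2}.\tag{4.1}$$
By Bernstein's inequality on a grid of mesh $1/N$, with probability $1-O(N^{-2})$,
$$|Z_N(y)-Z_N(y')|\le C\{(N|y-y'|\log N)^{1/2}+\log N\}\quad\text{for all }y,y'.\tag{4.2}$$
By [8], there is a coupling such that
$$P\big(\|N^{-1/2}Z_N-B\|_\infty>CN^{-1/2}\log N\big)=O(N^{-2}).\tag{4.3}$$
Also $\log P(\|B\|_p\le x)\sim-c_p^2x^{-2}$ as $x\downarrow0$; see [9]. Anderson's inequality [2] says that translating a centred Gaussian vector cannot increase the probability of a symmetric convex set.

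Since $\int[G(x+v+\Delta)-G(x+v-\Delta)]dx=2\Delta$ and $G$ is absolutely continuous, we have, uniformly in $v$,
$$\big|\{y:G(G^{-1}(y)+v+\Delta)-G(G^{-1}(y)+v-\Delta)>b\}\big|\to0\quad\text{as }\Delta/b\to0.\tag{4.4}$$

**Lemma 4.1.** *Assume* (C.1)–(C.3). *Put $d=\mu_n-m$, $\xi=d-\int d(x)q(x)\,dx$ and $G^*(t)=\int G(t+\xi(x))q(x)dx$. There is $\eta>0$ such that, almost surely for large $n$,*
$$\|\xi\|_\infty\le n^{-1/4},\qquad\|G^*-G\|_\infty\le n^{-1/2-\eta}.$$

*Proof.* All norms in this proof are supremum norms. Put $G_\delta(t)=\int\Psi((t-y)/\delta)dG(y)$. Cutting the line into intervals of length $\delta$ gives $\int|\Psi((t-y)/\delta)|dG(y)\le C\delta^\lambda$. Hence $\|G_\delta\|\le C\delta^\lambda$ and $P\varphi^2\le CV(\varphi)$.

Since $\mathcal T_n$ has at most $n^C$ elements, Bernstein's inequality shows that the true law satisfies (2.1) almost surely for large $n$. A law $P'$ is then selected. Denote its design density, regression function and error d.f. by $q'$, $\mu$ and $H$.

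Let $\langle\cdot\rangle_I$ and $\langle\cdot\rangle'_I$ be averages over $I$ with weights $q$ and $q'$. Let $\delta=\delta_j\ge n^{-1/\lambda}$, and let $\pi(\cdot)$ be a Taylor polynomial of degree $s_0$ of $m$ or $\mu$. For every interval $I\subset[0,1]$ and every real $t$,
$$\big|\langle G_\delta(t+\pi-m)\rangle_I-\langle H_\delta(t+\pi-\mu)\rangle'_I\big|\le C\{(\delta^\lambda\nu/|I|)^{1/2}+\nu/|I|\}.\tag{4.5}$$
For $|t|\le n/2$, this follows by applying (2.1) to the numerators and denominators of the averages; rounding to the grids changes them by $O(1/n)$. For $|t|>n/2$, both averages are $O(n^{-2})$.

For $f=G_\delta$ or $H_\delta$, every interval $J$, and $0<u\le\delta$,
$$\delta\|f'\|+\delta^2\|f''\|\le C\|f\|,\qquad\Big|\int_Jf\Big|\le C\delta\|f\|,\qquad\frac u\delta\|f\|\le C\|f(\cdot+u)-f\|.\tag{4.6}$$
To see this, scale to $\delta=1$, so that $f$ has spectrum in $1/2\le|\omega|\le2$. The multipliers $\omega$, $\omega^2$, $1/\omega$ and $u/(e^{iu\omega}-1)$ are smooth on $1/4\le|\omega|\le3$, uniformly in $u$. After a cutoff, they are Fourier transforms of functions bounded in $L^1$.

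Let $D=\max d-\min d$, which we may assume positive. Put $u=\min(\delta,D)$ and $M=\max(\|G_\delta\|,\|H_\delta\|)$. We claim that
$$(u/\delta)M\le Ce_*,\qquad e_*=(\delta^\lambda\nu u^{-1/s})^{1/2}+\nu u^{-1/s}.\tag{4.7}$$
Choose a large constant $\Lambda$, then a small constant $\gamma\le1/L$, and put $h=(\gamma u)^{1/s}$. On intervals of length at most $h$, the Taylor remainders of $m$ and $\mu$ are $O(\gamma u)$.

*Case 1: $h\|d'\|>\Lambda u$.* Take an interval $I$ of length $h$ that contains a maximum point of $|d'|$, and let $J=d(I)$. Markov's inequality for the Taylor polynomial of $d$ at that point gives $h\|d'\|\le C(|J|+u)$. Thus $|J|\ge ch\|d'\|\ge c\Lambda u$. Since $|J|\le D$ and $\Lambda$ is large, it follows that $u=\delta$.

Let $f$ be a translate or reflected translate of $\pm G_\delta$ or $\pm H_\delta$. By (4.6),
$$\int_I[M-f(d(x))]dx\ge\frac1{\|d'\|}\int_J(M-f)\ge\frac{M(|J|-C\delta)}{\|d'\|}\ge chM.$$
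The integrand is nonnegative. So (C.1) shows that $|\langle G_\delta(t+d)\rangle_I|$ and $|\langle H_\delta(t-d)\rangle'_I|$ are at most $(1-c)M$, with $c$ independent of $\gamma$. Apply (4.5) with the Taylor polynomial of $\mu$, and then with that of $m$. This gives
$$M\le(1-c)M+C\gamma M+C_\gamma e_*,$$
and (4.7) follows for small $\gamma$.

*Case 2: $h\|d'\|\le\Lambda u$.* Each $x$ lies in an interval of length $\gamma h/\Lambda$, on which $d$ varies by at most $\gamma u$. By (4.5) and (4.6),
$$\|G_\delta(\cdot+d(x))-H_\delta\|\le C\gamma(u/\delta)M+C_\gamma e_*.$$
Since $d$ is continuous and $u\le D$, two of its values differ by exactly $u$. Hence twice the right side bounds $\|f(\cdot+u)-f\|$ for both $f=G_\delta$ and $f=H_\delta$. The last inequality of (4.6) gives (4.7) for small $\gamma$.

Next, $E\cos(\epsilon/\delta_0)\ge1/2$, so the Fourier transform of $G_{\delta_0}$ does not vanish at $1/\delta_0$. Thus $\|G_{\delta_0}\|>0$, and (4.7) with $\delta=\delta_0$ gives $D\le C\nu^{s/(2s+1)}\le C\nu^{1/3}$ for large $n$. This proves the first assertion.

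Finally, $G=G^{\rm low}+\sum_{j\ge0}G_{\delta_j}$ uniformly, where $G^{\rm low}$ is the convolution of $G$ with a fixed Schwartz function. Since $\xi(X)$ is centred and bounded by $D$, the term $G^{\rm low}$ contributes $O(D^2)$ to $G^*-G$. The scales $\delta_j<n^{-1/\lambda}$ contribute $O(1/n)$ in total. By (4.6) and (4.7), each of the other $O(\log n)$ scales contributes at most
$$C(u/\delta)^2M\le C\min\{u^\lambda,(\nu u^{\lambda-1/s})^{1/2}+\nu u^{-1/s}\}\le C\{(\nu D^{\lambda-1/s})^{1/2}+\nu^{s\lambda/(1+s\lambda)}\}.$$
The second assertion follows because $s\lambda>1$. □

**Lemma 4.2.** *If $x\to0$ and $|A|\to0$, then $\log P(\|B\|_{p,A}\le x)\sim-c_p^2x^{-2}$.*

*Proof.* Only the upper bound needs proof. Write a Brownian motion as $W(y)=B(y)+yW(1)$, with $W(1)$ independent of $B$. Then
$$P(\|B\|_{p,A}\le x)\le Cx^{-2}P(\|W\|_{p,A}\le x+x^2),$$
so it suffices to treat $W$.

For $J\subset[0,\infty)$, put $\Phi_\infty(J)=1\{\sup_J|W|\le1\}$ and $\Phi_2(J)=\exp(-\frac12\int_JW^2)$. Set $r_\infty=\pi^2/8$ and $r_2=1/2$, and fix $T>0$. Classically,
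$$E\Phi_\infty([0,T])\le\tfrac4\pi e^{-r_\infty T},\qquad E\Phi_2([0,T])=(\cosh T)^{-1/2}.$$
By path continuity and dominated convergence, there is $\tau>0$ such that $E\Phi_p(J)\le2e^{-r_pT}$ whenever $J\subset[0,T]$ and $|J|\ge T-\tau$.

Let $J_R=R\cdot((0,1)\setminus A)$ with $R\to\infty$, and cut $[0,R]$ into blocks of length $T$. All but $o(R)$ of the blocks meet $J_R$ in measure at least $T-\tau$. By Anderson's inequality, the expectation over one block is largest when the motion starts at zero. The Markov property therefore gives $E\Phi_p(J_R)\le(2e^{-r_pT})^{R/T-o(R)}$. Since $T$ is arbitrary, $E\Phi_p(J_R)\le e^{-(r_p+o(1))R}$.

By scaling, $P(\|W\|_{\infty,A}\le x)=E\Phi_\infty(J_R)$ with $R=x^{-2}$. Likewise, $P(\|W\|_{2,A}\le x)\le e^{R^2x^2/2}E\Phi_2(J_R)$, and here we take $R=x^{-2}/2$. □

**Lemma 4.3.** *Let $e_i$ be i.i.d. with continuous d.f. $F$, mean zero, variance at least $c_0>0$ and fourth moment at most $C_0$. Form $Z_N$ from $U_i=F(e_i)$, and put $S_N=\sum_{i\le N}e_i$. Let $N\to\infty$, $|A|\to0$ and $x\to0$, with $x\ge(\log N)^{-1/4}$. Uniformly in $F$, in $N^{-1/20}\le y\le x^2$ and in $|z|\le x^2\sqrt N$,*
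$$P\big(\|Z_N\|_{p,A}\le x\sqrt N,\ |z+S_N|\le y\sqrt N\big)=y\exp\{-(c_p^2+o(1))x^{-2}\}.$$

*Proof.* We have $S_N=-\int Z_N(F(t))dt$. Use the coupling (4.3) and put $\zeta=-\int B(F(t))dt$, a normal variable with the variance of $e_1$. In the integrals for $N^{-1/2}S_N$ and $\zeta$, the range $|t|>N^{1/4}$ has expected absolute contribution $O(N^{-1/4})$. Hence, outside an event of probability $O(N^{-1/8})$,
$$\|N^{-1/2}Z_N-B\|_\infty+|N^{-1/2}S_N-\zeta|\le N^{-1/8}.$$
Both errors are negligible in the stated range of $x$ and $y$.

Write $B=B^0+f\zeta$, where $B^0$ is independent of $\zeta$ and $f$ is deterministic with $\|f\|_\infty\le C$. The restriction on $S_N$ forces $|\zeta|\le3x^2$. So, up to $O(N^{-1/8})$, the probability in question lies between constant multiples of $yP(\|B^0\|_{p,A}\le x\mp Cx^2)$. By Anderson's inequality and independence,
$$P(\|B\|_{p,A}\le x)\le P(\|B^0\|_{p,A}\le x)\le Cx^{-2}P(\|B\|_{p,A}\le x+Cx^2).$$
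Now apply Lemma 4.2. □

On $\mathbb R^2$, we let $|\cdot|$ denote the maximum norm.

**Lemma 4.4.** *Let $S_j$ be a centred random walk in $\mathbb R^d$, $d\in\{1,2\}$. Suppose that the steps have fourth moment at most $C_0$, and that their characteristic function is dominated in modulus by that of a fixed absolutely continuous law. Uniformly over such walks:*

(1) *$P(|z+S_j|\le r)\le Cr^dj^{-d/2}+Ce^{-cj}$ for all $z$, $r>0$ and $j\ge1$.*

(2) *$P(|z+S_j|\le r)\ge cr^dj^{-d/2}$ for large $j$, if $|z|\le2\sqrt j$ and $1/j\le r\le\sqrt j$.*

(3) *Let $E_j\subset\{|z+S_j|\le r\}$ be events determined by the observations up to time $j$, where $j$ ranges over an interval of length at most $w$, $w\ge2$. Then*
$$P\Big(\bigcup_jE_j\Big)\ge\frac{c\sum_jP(E_j)}{1+r\sqrt w}\quad(d=1),\qquad P\Big(\bigcup_jE_j\Big)\ge\frac{c\sum_jP(E_j)}{1+r^2\log w}\quad(d=2).$$

*Proof.* The characteristic function $\phi$ of a step satisfies $|\phi(\omega)|\le\exp(-c\min(|\omega|^2,1))$. For smooth, compactly supported $f$,
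$$Ef((z+S_j)/r)=(r/2\pi)^d\int\hat f(r\omega)e^{i\omega\cdot z}\phi(\omega)^jd\omega.$$
The range $|\omega|>1$ contributes $O(e^{-cj})$, and the rest is $O(r^dj^{-d/2})$. Taking for $f$ a majorant of the indicator of the unit ball gives (1).

After the substitution $\omega\mapsto\omega/\sqrt j$, Taylor expansion and dominated convergence show that the range $|\omega|\le1$ contributes
$$r^dj^{-d/2}\{\hat f(0)\,\mathfrak n(z/\sqrt j)+O(r/\sqrt j)+o(1)\}.$$
Here $\mathfrak n$ is the normal density with the covariance of a step, whose eigenvalues are bounded above and below. A minorant with positive integral gives (2) when $r/\sqrt j$ is below a small constant. Monotonicity in $r$ gives the remaining cases.

For (3), stop at the first $E_j$ that occurs. This shows that $\sum_jP(E_j)\le P(\bigcup_jE_j)\sum_{i=0}^wP(|S_i|\le2r)$. Now use (1). □

*Proof of Theorem 3.1.* Let $2^k\le n<2^{k+1}$, and put
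$$j=n-t_k,\qquad\ell=\log k\sim\log\log n,\qquad w=\lfloor2^k\ell^{-4}\rfloor.$$
Let $\mathcal F_k$ be generated by the first $t_k$ observations, and define $\xi$ and $G^*$ from $\mu_{t_k}$ as in Lemma 4.1. Given $\mathcal F_k$, the variables $e_i=\epsilon_{t_k+i}-\xi(X_{t_k+i})$ are i.i.d. with d.f. $G^*$. They satisfy the assumptions of Lemmas 4.3 and 4.4 uniformly in $k$, because $\xi(X)$ is bounded, centred and independent of $\epsilon$. Form $Z_j$ and $S_j$ from them, and set $v=S_j/j$.

We first obtain an expansion. The residuals are $e_i-v$, so their empirical d.f. is
$$\hat G_n(x)=G^*(x+v)+j^{-1}Z_j(G^*(x+v)).$$
The ordinary LIL for the $\epsilon_i$, together with Lemma 4.1 and Hoeffding's inequality for the $\xi(X_i)$, gives $|v|=O((\ell/n)^{1/2})$ a.s. Thus $\|G^*(\cdot+v)-G\|_\infty\le n^{-\lambda/3}$ eventually.

By (4.2), $|\hat G_n(x)-\hat G_n(x')|\le C(|x-x'|^\lambda+n^{-1}\log n)$. So (C.4) gives $\|\tilde G_n-\hat G_n\|_\infty=o(b_n)$. Using (4.2) and Lemma 4.1 again, we find that, uniformly and almost surely,
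$$\tilde G_n-G=j^{-1}Z_j\circ G+[G(\cdot+v)-G]+o(b_n).\tag{4.8}$$

By (4.1), outside an event of probability $C\ell^4e^{-c\ell^2}$, we have $\|Z_i\|_\infty\le\ell2^{k/2}$ and $\|Z_i-Z_{i'}\|_\infty\le2^{k/2}/\ell$ for all $i,i'\le2^{k+1}$ with $|i-i'|\le2w$. These probabilities are summable in $k$. Hence, almost surely, uniformly over such $i,i'\ge2^{k-1}$,
$$\|Z_i/i\|_\infty=O(\ell n^{-1/2}),\qquad\|Z_i/i-Z_{i'}/i'\|_\infty=o(b_n).\tag{4.9}$$

Next, we bound the lower limit from below. For $\alpha>0$ and a multiple $N$ of $w$ in $[2^{k-1},2^{k+1}]$, let $F_N(\alpha)$ be the event that
$$\|N^{-1}Z_N\circ G+G(\cdot+u)-G\|_p\le\alpha(N\ell)^{-1/2}\quad\text{for some }|u|\le\ell N^{-1/2}.$$
Cover the range of $u$ by $O(\ell^3)$ intervals of radius $\Delta=N^{-1/2}\ell^{-2}$. For each interval, apply (4.4) at its centre with $b=N^{-1/2}\ell^{-1}$. This gives a deterministic set $A$ with $|A|=o(1)$ and a deterministic function $f$ such that the displayed inequality, for any $u$ in that interval, implies
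$$\|N^{-1/2}Z_N-f\|_{p,A}\le(\alpha+o(1))\ell^{-1/2}.$$
By (4.3), Anderson's inequality and Lemma 4.2,
$$P(F_N(\alpha))\le k^{-c_p^2/\alpha^2+o(1)}.\tag{4.10}$$
Suppose that $n$ is large and $\|\tilde G_n-G\|_p\le\alpha'b_n$, where $\alpha'<\alpha$. By (4.8) and (4.9), $F_N(\alpha)$ then occurs for the $N$ with $N+w\le j<N+2w$. There are $O(\ell^4)$ values of $N$ for each $k$, so the probabilities (4.10) are summable if $\alpha<c_p$. Therefore $\liminf b_n^{-1}\|\tilde G_n-G\|_p\ge c_p$ a.s.

For the opposite bound, take $\alpha>0$ and $\gamma\ge0$ with $c_p^2/\alpha^2+\gamma<1$. Put $N=2^k$ and $r=N^{-1/2}k^{-\gamma}\ell^{-2}$, and define
$$E_k=\{\|Z_N\|_p\le\alpha(N/\ell)^{1/2},\ \ |S_j|\le r\text{ for some }j\in[N,N+w]\}.$$
By Lemma 4.3, given $\mathcal F_k$, the first requirement holds together with $|S_N|\le\sqrt w$ with probability $k^{-c_p^2/\alpha^2+o(1)}$. From such a position, apply Lemma 4.4(2) and (3) to the steps numbered $w/2$ to $w$. The second requirement then has probability at least $cr\sqrt w=k^{-\gamma+o(1)}$. Thus
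$$P(E_k\mid\mathcal F_k)\ge k^{-c_p^2/\alpha^2-\gamma+o(1)}.$$
Along $k_i=\lfloor i\log^2i\rfloor$ these bounds have a divergent sum, and $E_{k_i}\in\mathcal F_{k_{i+1}}$ for large $i$. By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often. So (4.8) and (4.9) give, almost surely for infinitely many $n$,
$$\|\tilde G_n-G\|_p\le(\alpha+o(1))b_n+Q(Cn^{-3/2}k^{-\gamma}\ell^{-2}).\tag{4.11}$$
Take $\gamma=0$. If $\lambda\ge1/3$, the last term is $O(n^{-1/2}\ell^{-2/3})=o(b_n)$, and letting $\alpha\downarrow c_p$ proves (1). If $\lambda<1/3$, the right side is $o(n^{-3\lambda/2})$, which proves (2). □

*Proof of Theorem 3.2.* Put $h_k=2^{-k/\lambda}$. For $k\ge1$, let $H_k$ be the uniform d.f. on the union of the intervals $[i2^{-k},i2^{-k}+h_k]$, $0\le i<2^k$. An interval of length $u\le h_k$ has $H_k$-mass at most $uh_k^{\lambda-1}\le u^\lambda$. An interval of length $u\in[h_k,1]$ has mass at most $u+2h_k^\lambda\le3u^\lambda$.

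Let $H=\sum_k\omega_kH_k$, where $\omega_k=1/(k(k+1))$, and let $\bar h\in[0,1]$ be its mean. With $\Phi$ the standard normal d.f., take $X$ uniform and
$$m_\theta\equiv-\theta,\qquad G_\theta(x)=\tfrac12H(x-\theta)+\tfrac12\Phi(x+\theta+\bar h).$$
Then $G_\theta$ has a density, mean zero and fourth moment below $30$, and $Q(u)\le2u^\lambda$. So $P_\theta\in\mathcal P$. The response has law $\frac12H+\frac12N(-2\theta-\bar h,1)$, whose rough component does not depend on $\theta$.

For nondecreasing $T$, put $\Theta(T,r)=\{\theta:\int(T-G_\theta)^2dG_\theta\le r^2\}$. We show that, uniformly in $T$,
$$|\Theta(T,r)|\le r^{1/\lambda-o(1)}\qquad(r\to0).\tag{4.12}$$
Let $\theta<\theta'$ belong to this set, and choose $k\ge1$ with $h_k\le\theta'-\theta\le h_{k-1}$. Let $t$ be uniformly distributed on the left quarters of the intervals that define $H_k$, and put $t'=t+3h_k/4$. Since $t'+\theta\le t+\theta'$, we have $T(t'+\theta)\le T(t+\theta')$. Hence
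$$|T-G_\theta|(t'+\theta)+|T-G_{\theta'}|(t+\theta')\ge G_\theta(t'+\theta)-G_{\theta'}(t+\theta')\ge\tfrac38\omega_k2^{-k}-Ch_k.$$
The laws of $t'+\theta$ and $t+\theta'$ are bounded by $8/\omega_k$ times $dG_\theta$ and $dG_{\theta'}$, respectively. So the left side has expectation at most $2r(8/\omega_k)^{1/2}$.

Since $\lambda<1$, it follows that $r\ge ck^{-3}2^{-k}$ whenever $k\ge k_0(\lambda)$. Thus $\Theta(T,r)$ meets each interval of length $h_{k_0}$ in a set of diameter at most $r^{1/\lambda-o(1)}$. This proves (4.12).

The sample can be generated from $n$ independent $N(-2\theta-\bar h,1)$ variables by a randomization that does not involve $\theta$. By sufficiency, it can be generated in this way from their mean, whose density we denote by $f_\theta$. If a set $\Theta$ depends measurably on the sample and always has measure at most $a$, Fubini's theorem gives
$$\int_0^1P_\theta(\theta\in\Theta)d\theta\le a\int\sup_{0\le\theta\le1}f_\theta(z)dz\le a(1+\sqrt n).\tag{4.13}$$
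Together with (4.12), this yields
$$\int_0^1P_\theta(\|T_n-G_\theta\|_2\le n^{-\rho})d\theta\le n^{1/2-\rho/\lambda+o(1)}.$$
The right side is summable if $\rho>3\lambda/2$, and it is summable along $n=2^i$ if $\rho>\lambda/2$. The Borel–Cantelli lemma, applied for rational $\rho$, proves both assertions for $p=2$, and hence for $p=\infty$.

Finally, replacing a general $T_n(x)$ by $\min(1,\sup_{y<x,\,y\in\mathbb Q}T_n(y))$ makes it nondecreasing without increasing its supremum error. □

*Remark 4.1.* Apply (4.13) to intervals of length $o(n^{-1/2})$. It follows that no regression estimator satisfies the hypothesis of [13, Theorems 3.3(1) and 3.4(1)] throughout this family.

*Proof of Theorem 3.3.* We keep the notation of the proof of Theorem 3.1. If $\gamma>3\kappa$, the last term of (4.11) is $n^{-1/2}k^{\kappa-\gamma/3+o(1)}=o(b_n)$. This gives the upper bound for $\kappa<1/3$.

Now let $0<\gamma<3\kappa$, and suppose that $n$ is large and $\|\tilde G_n-G\|_\infty\le\alpha'b_n$, where $\alpha'<\alpha$. By (4.8) and (4.9), $Q(|v|)\le C\ell n^{-1/2}$. Therefore $|S_j|\le2^{-k/2}k^{-\gamma}$. As before, $F_N(\alpha)$ also occurs for the $N$ with $N+w\le j<N+2w$.

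Given $\mathcal F_k$ and $e_1,\dots,e_N$, Lemma 4.4(1) shows that such a $j$ exists with probability at most $Ck^{-\gamma}$. By (4.10), the total probability for the $k$th block is at most $k^{-c_\infty^2/\alpha^2-\gamma+o(1)}$. This is summable if $c_\infty^2/\alpha^2+\gamma>1$. Letting $\gamma\uparrow3\kappa$ gives the lower bound in both cases. □

*Proof of Theorem 3.4.* Put $X^\circ=(1,X-EX)$ and $S_n=\sum_{i\le n}\epsilon_iX_i^\circ$, and form $Z_n$ from $U_i=G(\epsilon_i)$. The steps of $S_n$ have a density on $\mathbb R^2$, so Lemma 4.4 applies. Write $\ell=\log\log n$ and $\ell^*=\log\ell$. For $n\in[N,3N]$ we evaluate these at $N$, which changes them by a factor $1+o(1)$.

The residuals are $\epsilon_i-v_n\cdot X_i^\circ$, where $v_n$ is the error in the fitted coefficients. By the normal equations, almost surely for large $n$,
$$c|S_n|/n\le|v_n|\le C|S_n|/n=O((\ell/n)^{1/2}).$$

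Put $G^v(x)=EG(x+v\cdot X^\circ)$. For $|v|\le n^{-1/3}$, the variable $1\{\epsilon\le x+v\cdot X^\circ\}-1\{\epsilon\le x\}$ has mean $G^v(x)-G(x)$ and variance $O(n^{-\lambda/3})$. Apply Bernstein's inequality on a grid of mesh $n^{-1/\lambda}$ in $(x,v)$, with $|x|\le n$. Use monotonicity between the grid points, and the eventual bound $\max_{i\le n}|\epsilon_i|\le n/2$ beyond them. This shows that the sample means of these variables differ from their expectations by $O(n^{-1/2-\lambda/7})$, uniformly and almost surely. Treating the smoothing as in (4.8), we obtain
$$G_n^{LS}-G=n^{-1}Z_n\circ G+(G^{v_n}-G)+o(b_n)\quad a.s.\tag{4.14}$$
The first term on the right is $O((\ell/n)^{1/2})$ by the Chung–Smirnov LIL [6, Theorem 5.1.1].

We next verify that, for small $v$,
$$c|v|^\lambda\le\|G^v-G\|_\infty\le C|v|^\lambda.\tag{4.15}$$
The upper bound is immediate. Suppose that the lower bound fails along a sequence $u_i\to0$, with $u_i/|u_i|\to u$. Choose $x_i$ with $G(x_i+|u_i|)-G(x_i)\ge c|u_i|^\lambda$. By the Arzelà–Ascoli theorem, a subsequence of
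$$f_i(y)=|u_i|^{-\lambda}[G(x_i+|u_i|y)-G(x_i)]$$
converges locally uniformly. The limit $f$ is nondecreasing and Lipschitz of order $\lambda$. It satisfies $f(1)>f(0)$ and $Ef(y+u\cdot X^\circ)=f(y)$.

Each difference $f(\cdot+z)-f$ is a bounded continuous solution of the same equation. By the Choquet–Deny theorem [4], every point of the support of $u\cdot X^\circ$ is a period of such a solution. Take a point $a\ne0$ of that support. Then $f(y+a)-f(y)$ is constant in $y$, and the constant is zero because $\lambda<1$. A monotone periodic function is constant, which is a contradiction. This proves (4.15).

By Lemma 4.4(1) and the Borel–Cantelli lemma, $|S_n|>n^{-\eta}$ eventually, for every $\eta>0$. Together with (4.14) and (4.15), this proves (2).

For (1), fix $0<\eta<\min\{1/25,\,1/(2\lambda)-1/2\}$ and put $R=N^{1/2-\eta}$. We need the following estimate. For fixed $\alpha>0$, for $|A|\to0$, and uniformly in $N/2\le n\le3N$ and $|z|\le C(N/\ell)^{1/2}$,
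$$P\big(\|Z_n\|_{\infty,A}\le\alpha(n/\ell^*)^{1/2},\ |z+S_n|\le R\big)=\frac{R^2}N\,\ell^{-c_\infty^2/\alpha^2+o(1)}.\tag{4.16}$$
To prove it, condition on the errors. Outside an event of probability $O(1/n)$, the average $n^{-1}\sum\epsilon_i^2$ lies between two positive constants. The Berry–Esseen theorem then shows that the restriction on the second coordinate has conditional probability between constant multiples of $R/\sqrt N$. This holds up to an error $Cn^{-3/2}\sum|\epsilon_i|^3$, whose mean is $O(N^{-1/2})$. The remaining restrictions involve only the errors, and Lemma 4.3 applies to them. This gives (4.16).

For the lower bound, let $\alpha''<\alpha'<\alpha<c_\infty$ and $N=2^k$. Suppose that $k$ is large and $\|G_n^{LS}-G\|_\infty\le\alpha''(n\ell^*)^{-1/2}$ for some $n\in[N,2N)$. Then (4.14) and (4.15) give $|S_n|\le R$. Apply (4.4) with $v=0$, $\Delta=CR/N$ and $b=N^{-1/2-\eta/2}$. For a deterministic set $A=A_N$ with $|A|\to0$, we get
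$$\|Z_n\|_{\infty,A}\le\alpha'(n/\ell^*)^{1/2},\qquad|S_n|\le R.\tag{4.17}$$

Let $\mathcal N$ count the $n\in[N,3N]$ that satisfy (4.17) with $\alpha$ and $2R$ in place of $\alpha'$ and $R$. By (4.16), which holds equally with $2R$, we have $E\mathcal N\le R^2\ell^{-c_\infty^2/\alpha^2+o(1)}$.

Now stop at the first $n\in[N,2N)$ that satisfies (4.17). By (4.1), during the next $N^{1-\eta}$ steps $Z$ moves by at most $N^{1/2-\eta/4}$, except with probability $6\exp(-cN^{\eta/2})$. So Lemma 4.4(2) shows that the conditional mean of $\mathcal N$ is at least
$$\sum_{R^2\le j\le N^{1-\eta}}cR^2/j\ge cR^2\log N.$$
Hence such an $n$ exists with probability at most $k^{-1}(\log k)^{-c_\infty^2/\alpha^2+o(1)}$. This is summable, so the lower limit in (1) is at least $c_\infty$.

For the upper bound, let $\alpha>c_\infty$. Take $N_1$ large and $N_{i+1}=\lceil N_i(\log\log N_i)^2\rceil$, so that $\log N_i\sim2i\log\log i$. Put $N=N_i$ and $n_0=3N_{i-1}$, and condition on the first $n_0$ observations. By the ordinary and Chung–Smirnov LILs, eventually
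$$|S_{n_0}|+\|Z_{n_0}\|_\infty\le C(N/\ell)^{1/2}.$$
Apply (4.16) to the observations after $n_0$, with $z=S_{n_0}$ and $A=\emptyset$, and then apply Lemma 4.4(3). With conditional probability at least $\ell^{-c_\infty^2/\alpha^2+o(1)}/\log N$, some $n\in[N,2N]$ satisfies
$$\|Z_n\|_\infty\le(\alpha+o(1))(n/\ell^*)^{1/2},\qquad|S_n|\le R.$$

From the first such $n$, apply Lemma 4.4(2) and (3) with $r=1/\ell$ and $R^2\le j\le N^{1-\eta}$. The walk enters the ball of radius $r$ during these steps with probability at least $cr^2\log N/(1+r^2\log N)\ge c$. As above, $Z$ meanwhile moves by at most $N^{1/2-\eta/4}$, except with probability $o(1)$.

The series
$$\sum_i\frac{(\log i)^{-c_\infty^2/\alpha^2+o(1)}}{i\log\log i}$$
diverges. By the conditional Borel–Cantelli lemma, almost surely infinitely many $n$ satisfy both $\|Z_n\|_\infty\le(\alpha+o(1))(n/\ell^*)^{1/2}$ and $|S_n|\le1/\ell$. For these $n$, since $\lambda\ge1/2$,
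$$\|G^{v_n}-G\|_\infty\le C(n\ell)^{-\lambda}=o((n\ell^*)^{-1/2}).$$
Now use (4.14) and let $\alpha\downarrow c_\infty$. □
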